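# A Sharp Precision Threshold for Verified Branch-Bound-and-Cut with Semidefinite Relaxations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Semidefinite programming, integer programming, rounding errors, ill-posed problems, rigorous bounds, branch-bound-and-cut

**AMS Subject classification:** primary 90C22, secondary 65G20, 90C57

## Abstract

We ask whether branching and cutting can make up for missing digits when semidefinite bounds must be verified, and show that in general they cannot. For every large $k$ and every power of two $P$ with $2\le P\le 2^k$, we construct a 0-1 linear program of size $k^{O(1)}$ with small integer data. It is solved at the root by a semidefinite certificate in which at most $P+O(\log k)$ binary digits cancel. Yet every search tree with at most $2^k$ leaves has a leaf where at least $P-k^5$ digits must cancel. This holds for branching and cutting on arbitrary hyperplanes in the original variables, with moment relaxations of degree up to $k$ at all nodes. A companion result treats the Equicut Problem with branching on pairs of vertices.

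## 1 Introduction

A branch-and-bound method may discard a node only on the strength of a correct bound. Neumaier and Shcherbina [15] obtained such bounds from approximate solutions of linear relaxations. Jansson [13] did so for semidefinite relaxations without Slater's condition, and thereby made branch-and-bound safe for ill-posed relaxations.

This settles correctness, but not cost. If the working precision is too low, the rigorous bound may miss a node that the exact bound would close. The method then goes on branching and cutting. One may hope that little extra work is needed, because rounding to integers erases small errors. For linear relaxations, Dadush and Tiwari [4] proved that numbers of polynomial length always suffice, at a polynomial cost in the size of the tree.

For a single semidefinite bound, exponentially long numbers can be necessary. This was shown by O'Donnell [16], and for Boolean variables by Raghavendra and Weitz [18] and Hakoniemi [12]. See [3] for conditions that exclude the phenomenon, and [8] for large coefficients in the Sherali–Adams hierarchy. These results do not allow rounding, and this matters: the system in [12] is refuted by one disjunction. Conversely, the lower bounds for trees with general disjunctions in [5, 7] concern linear relaxations, and their instances remain hard in exact arithmetic.

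Our main result, Theorem 1, shows that there may be almost no trade-off between digits and nodes. We measure precision by the number of digits that cancel in the certificate of a bound. For our problems, about $P$ digits close the root. With $P-k^5$ digits or more, but no fewer, can a tree of at most $2^k$ leaves possibly succeed. The threshold $P$ can be polynomial in $k$, or as large as $2^k$. The tree may branch on any hyperplanes in the original variables, may use Gomory–Chvátal and split cuts of any rank, and may use moment relaxations of degree $k$.

The proof builds on several known ideas. Hiding repeated squaring in Grigoriev's knapsack functional [10] is due to [18], and our starting system is a variant of that in [12]. The use of symmetry to prove positivity is related to Potechin's method [17]. Pointers into tables go back to Raz and McKenzie [19]. Our accounting for fixed pointers follows [9], the deletion of small error sets follows [6], and the splitting of a hyperplane over a product is related to [7]. The additional step here is to find, in one leaf, an exact affine copy of the underlying problem. A merely approximate copy could swamp a residual of size $2^{-2^k}$.

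Section 2 discusses an example, and Section 3 gives the setting and the main theorem. Section 4 turns the example into a combinatorial problem. Sections 5 and 6 prove the upper and the lower bound. Section 7 treats graph partitioning, and Section 8 concludes.

## 2 Example

For $\ell\ge1$ consider the inequalities

$$R_0:=1-2V_0\le0,\qquad R_l:=V_{l-1}^2-V_l\le 0\quad(1\le l\le\ell),\qquad R_{\ell+1}:=V_\ell\le0. \tag{1}$$

They have no real solution. However, the point $v_l:=2^{-2^l}$ satisfies

$$R_0(v)=\dots=R_\ell(v)=0,\qquad R_{\ell+1}(v)=\delta:=2^{-2^\ell}. \tag{2}$$

Already for $\ell=6$ this residual is below the unit roundoff of double precision.

If the $V_l$ are integer variables, the difficulty is only apparent. The first inequality rounds to $V_0\ge1$, and this cut removes $v$. We shall therefore express (1) by linear constraints in 0-1 variables, in such a way that the semidefinite relaxation still derives (1), while no small tree of hyperplanes gets access to the $V_l$.

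## 3 Basic Theory

We consider the problem

$$\min\ c(u)\quad\text{s.t.}\quad g(u)\ge0\ \text{ for } g\in\mathcal G,\qquad u\in\{0,1\}^n, \tag{3}$$

where $c$ and all $g$ are affine and $c$ has integer coefficients. An equation counts as two inequalities, and $\mathcal G$ contains all $u_i$ and $1-u_i$. Each $g$ is scaled so that $|g|\le1$ on the cube. Polynomials are regarded as functions on the cube and written in multilinear form. By $\|f\|$ we denote the sum of the absolute values of the coefficients of $f$.

**Trees.** Each inner node of a *tree* carries two affine functions $h,h'$ with arbitrary real coefficients, such that $\max(h,h')\ge0$ on $\{0,1\}^n$. One child adds $h$ to $\mathcal G$ and the other adds $h'$, both scaled as above.

This includes all disjunctions "$a^Tu\le a_0$ or $a^Tu\ge a_0+1$" with integer data. It includes cuts in the usual way [1]. To impose the cut $a^Tu\le a_0$, use this disjunction and close the second child by the derivation of the cut. For a Gomory–Chvátal cut, or a cut implied by the relaxation, that child is a leaf. For a split cut it needs one further disjunction.

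**Relaxations.** The *relaxation of degree $\nu$* at a node minimizes $E(c)$ over the linear functionals $E$ on polynomials of degree at most $\nu$ that satisfy $E(1)=1$ and

$$E(f^2G)\ge0\quad\text{whenever}\quad G=g_1\cdots g_r,\quad g_j\in\mathcal G,\quad 2\deg f+r\le\nu. \tag{4}$$

This is Lasserre's relaxation [14], strengthened by all products of constraints, including those obtained from branching and cutting.

A *certificate* of degree $\nu$ for the bound $c\ge\beta$ is an identity

$$c-\beta=\sum_j\omega_jf_j^2G_j,\qquad\omega_j\ge0,$$

with terms as in (4). Its *weight* is $W=\sum_j\omega_j\|f_j\|^2$. If $U$ is the optimal value of (3), the certificate closes the node when $\beta>U-1$. Its *cancellation* is then

$$\log_2\frac{W}{\beta-(U-1)}.$$

Relative errors $2^{-p}$ in the $\omega_j$ and in the coefficients of the $f_j$ change the identity by $O(2^{-p}W)$. Thus, up to an additive constant, the cancellation is the number of digits required by the standard rounding error estimate.

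**Rigorous bounds.** For a product $G$ of $r$ constraints, let $m_G$ list the $s_G$ monomials of degree at most $(\nu-r)/2$, and put $X_G=G\,m_Gm_G^T$. The relaxation is a semidefinite program with blocks $E(X_G)$, whose linear equations are identities between the $X_G$. Hence any approximate dual vector $\tilde y$, with dual objective value $b^T\tilde y$ and defect matrices $D_G$, satisfies

$$c=b^T\tilde y+\sum_G\langle D_G,X_G\rangle$$

on the cube. For $\underline d_G\le\min(0,\lambda_{\min}(D_G))$ put

$$\underline f:=b^T\tilde y+\sum_G s_G\,\underline d_G. \tag{5}$$

This is the bound of [13, Theorem 2] with the a priori bounds $s_G$, slightly sharpened by using the trace.

**Lemma 3.1** *The bound $c\ge\underline f$ has a certificate of degree $\nu$ and weight at most $\sum_G s_G^2(\|D_G\|_2+3\nu|\underline d_G|)$.*

*Proof.* We have

$$c-\underline f=\sum_G\langle D_G-\underline d_GI,X_G\rangle+\sum_G|\underline d_G|\sum_{\mu\in m_G}(1-\mu G).$$

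An eigenvalue decomposition writes $\langle D_G-\underline d_GI,X_G\rangle$ with weight at most $s_G\operatorname{trace}(D_G-\underline d_GI)$. Each $\mu G$ is a product $g_1\cdots g_r$ of at most $\nu$ members of $\mathcal G$, and

$$1-g_1\cdots g_r=\sum_j(1-g_j)g_1\cdots g_{j-1}.$$

Finally, $1-g_j$ is a nonnegative combination of $1$, the $u_i$ and the $1-u_i$, with coefficient sum at most 2. ∎

Lower bounds on cancellation therefore apply to (5), whichever solver produced $\tilde y$.

**Theorem 1** *For every sufficiently large $k$ and every $P=2^\ell$ with $1\le\ell\le k$ there is a problem (3) with $k^{O(1)}$ variables and constraints, with integer data of absolute value at most 3 before scaling, and with optimal value 1, such that:*

*(i) At the root, $c\ge1$ has a certificate of degree 6 with cancellation at most $P+O(\log k)$. It consists of $k^{O(1)}$ rational numbers with $O(P+\log k)$ bits each.*

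*(ii) Every tree with at most $2^k$ leaves has a leaf at which every certificate of degree at most $k$ for a bound $c\ge\beta>0$ has cancellation at least $P-k^5$.*

All implied constants are absolute. The objective will be a single variable, so a certificate of infeasibility gives one for $c\ge1$ with weight larger by 1. Hence (ii) also covers leaves that are discarded as infeasible.

For $2k^5\le P<4k^5$, the root has a certificate of polynomial length, while cancellation below $k^5$ forces more than $2^k$ leaves. The other extreme gives the following consequence.

**Corollary 3.2** *Let $k$ be large and $P=2^k$. Suppose that all leaves of a tree for this problem are closed by bounds (5) of degree at most $k$. Suppose also that the coefficients of the disjunctions, the entries of the $D_G$, and the numbers $\underline d_G$, $\underline f$ are quotients of $p$-bit integers. Then the tree has more than $2^k$ leaves, or $p\ge2^k/(2k)$.*

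*Proof.* With at most $2^k$ leaves, each leaf has $2^{O(k^2)}$ blocks, each of order at most $(n+1)^k$. If the inequalities were not scaled beforehand, scaling multiplies $D_G$ and $\underline d_G$ by at most $((n+1)2^p)^k$. By Lemma 3.1 the cancellation is at most $(k+2)p+O(k^2)$. Now apply (ii). ∎

## 4 A Placement Problem

Fix $\ell,d\ge1$ and put $K=16d$. For $0\le l\le\ell$ take *bits* $\xi_{l1},\dots,\xi_{lK}$, write $\bar\xi=1-\xi$, and substitute $V_l=\sum_a\xi_{la}-K/2$ in (1). This gives

$$\begin{aligned}
R_0&=2\sum_a\bar\xi_{0a}-(K-1),\\
R_l&=\sum_{a,b}\xi_{l-1,a}\xi_{l-1,b}+K\sum_a\bar\xi_{l-1,a}+\sum_a\bar\xi_{la}-\Big(\frac{3K^2}4+\frac K2\Big),\\
R_{\ell+1}&=\sum_a\xi_{\ell a}-\frac K2 .
\end{aligned}$$

We repeat terms according to their coefficients and write a single literal as its own square. Then

$$R_l=\sum_{i\in B_l}\lambda_i\lambda_i'-r_l\qquad(0\le l\le\ell+1), \tag{6}$$

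with literals $\lambda_i,\lambda'_i$, disjoint index sets $B_l$, and integers $8d\le r_l\le|B_l|$. We call the elements of $B_l$ *items*, and give this group its own set $J_l$ of $r_l$ *slots*. The inequality $R_l\le0$ says that the items with $\lambda_i\lambda_i'=1$ can be placed in distinct slots.

The *placement problem* has one variable for each bit and one for each item. A bit takes a symbol from $\{0,1\}$, and an item $i\in B_l$ takes a symbol from $\{00,01,10\}\cup J_l$. The symbol of an item asserts the values of $(\lambda_i,\lambda'_i)$, where a slot asserts $(1,1)$. Two kinds of pairs are *forbidden*:

- a symbol of an item together with a value of a bit that contradicts it;
- the same slot for two different items.

We number the variables $1,\dots,N$ and denote their alphabets by $\Sigma_i$. Then $N=O(\ell d^2)$ and $|\Sigma_i|\le q:=K^2$.

A partial assignment $\tau$ is *consistent* if it uses no slot twice and some bit vector agrees with everything it asserts. Restrictions of a consistent assignment are consistent, and they contain no forbidden pair. We write $|\tau|$ for the number of assigned variables and $1_\tau$ for the indicator function of $\tau$ on $\prod_i\Sigma_i$.

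**Lemma 4.1** *On the span of the functions of at most $2d$ variables there is a linear functional $\Lambda$ with $\Lambda(1)=1$ such that:*

*(i) For $|\tau|\le2d$, we have $\Lambda(1_\tau)=0$ if $\tau$ is inconsistent, and $\Lambda(1_\tau)\ge(16q)^{-|\tau|}$ otherwise.*

*(ii) If $f=\sum_\tau c_\tau1_\tau$ with all $|\tau|\le d$, then $\Lambda(f^2)\ge-2\delta\big(\sum_\tau|c_\tau|\big)^2$.*

Thus $\Lambda$ respects the constraints exactly, and violates semidefiniteness only in proportion to the residual (2).

*Proof.* Let $(s)_j=s(s-1)\cdots(s-j+1)$. We use Grigoriev's theorem [10]: for real $s$ with $j\le s\le K-j$, the functional on multilinear polynomials in $K$ bits given by

$$\prod_{a\in S}\xi_a\ \mapsto\ (s)_{|S|}/(K)_{|S|}$$

is nonnegative on squares of polynomials of degree at most $j$.

Let $\Gamma$ be the tensor product of these functionals for $s_l=K/2+v_l$, $0\le l\le\ell$. Then $\Gamma(f^2)\ge0$ for $\deg f\le4d$. Evaluation on monomials gives $\Gamma(V_lf)=v_l\Gamma(f)$ for $\deg f<K$. Hence

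$$\Gamma(Q(V)f)=Q(v)\,\Gamma(f)\quad\text{if }\deg Q+\deg f\le K. \tag{7}$$

A product of $a$ positive and $b$ negative literals on distinct bits of block $l$ has the value $(s_l)_a(K-s_l)_b/(K)_{a+b}$. Indeed, this is a polynomial identity in $s_l$ that holds at $0,\dots,K$. Consequently, a nonzero product of $j\le4d$ literals has a value in $[4^{-j},1]$.

*Definition of $\Lambda$.* Let $\varphi_\tau(\xi)$ indicate that $\xi$ agrees with the assertions of $\tau$. It is a product of at most $2|\tau|$ literals. Let $\pi(\tau)$ be the set of item–slot pairs in $\tau$. For a matching $\pi$ with $j_l$ pairs in group $l$, put $p(\pi)=\prod_l1/(r_l)_{j_l}$. If $\pi$ is not a matching, put $p(\pi)=0$. Define

$$\Lambda(1_\tau)=p(\pi(\tau))\,\Gamma(\varphi_\tau).$$

Summing over the symbols of one further variable reproduces this value, since for an item each of the $r_l-j_l$ free slots carries the factor $1/(r_l-j_l)$. So the marginals are compatible and $\Lambda$ is well defined. Part (i) follows from the bounds on $\Gamma$ and from $r_l\le q$.

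*A square root.* In (ii) we may omit inconsistent $\tau$. With $\pi=\pi(\tau)$ and $\pi'=\pi(\tau')$ we have

$$\Lambda(1_\tau1_{\tau'})=p(\pi\cup\pi')\,\Gamma(\varphi_\tau\varphi_{\tau'}), \tag{8}$$

where both sides vanish if $\tau$ and $\tau'$ disagree on a variable.

Call a set $A$ of items *full* if $|A\cap B_l|=r_l$ for all $l$. If the items of $\pi$ lie in $A$, then $p(\pi)$ is the probability that uniformly random bijections $A\cap B_l\to J_l$ contain $\pi$. Hence the matrix $(p(\pi\cup\pi'))$, indexed by the matchings of size at most $d$ with items in $A$, is positive semidefinite. Let $H_A$ be its positive semidefinite square root.

By uniqueness of this root, $H_{\omega A}(\omega\pi,\omega\mu)=H_A(\pi,\mu)$ for every permutation $\omega$ of the items that preserves the groups. Therefore $H(\pi,\mu):=H_A(\pi,\mu)$ does not depend on the full set $A$ containing the items of $\pi$ and $\mu$, and it is invariant under these permutations.

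For a matching $\mu$, let $a_\mu$ be the product of $\lambda_i\lambda_i'$ over its items. Put

$$M(\tau,\tau')=\sum_{|\mu|\le d}H(\pi,\mu)H(\pi',\mu)\,\Gamma(\varphi_\tau\varphi_{\tau'}a_\mu).$$

This matrix is positive semidefinite, because its quadratic form is

$$\sum_\mu\Gamma\Big(\big(a_\mu\sum_\tau c_\tau H(\pi(\tau),\mu)\varphi_\tau\big)^2\Big),$$

and the squared polynomials have degree at most $4d$.

*Comparison with (8).* Fix $\tau,\tau'$, and let $T$ be the set of items of $\pi\cup\pi'$. Collect the terms $H(\pi,\mu)H(\pi',\mu)$ for which $\mu$ has a given set of items outside $T$. By invariance, their sum $\kappa_j$ depends only on the vector $j=(j_l)$ that counts those items in each group.

Wherever $\varphi_\tau\varphi_{\tau'}=1$, all items of $T$ have $\lambda_i\lambda'_i=1$. By (6), exactly $r_l-|T\cap B_l|+R_l(V)$ further items of $B_l$ do. So (7) gives

$$M(\tau,\tau')=\Gamma(\varphi_\tau\varphi_{\tau'})\sum_j\kappa_j\prod_l\binom{r_l-|T\cap B_l|+R_l(v)}{j_l}.$$

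Replace all $R_l(v)$ by zero. The sum then runs through exactly the matchings with items in a full set $A\supseteq T$, and so it equals $H_A^2(\pi,\pi')=p(\pi\cup\pi')$. By Cauchy–Schwarz, the absolute values of its terms add up to at most $\sqrt{p(\pi)p(\pi')}\le1$.

Restoring the values (2) changes only the last binomial coefficient, by a factor between 1 and $(1+\delta/d)^d\le1+2\delta$. Hence $M$ differs from (8) by at most $2\delta$ in each entry. This proves (ii). ∎

## 5 Verification at the Root

We now define the problem of Theorem 1. Take the placement problem with $d=2k^4$, and put

$$w=k^3,\qquad L=2q^2w,\qquad m=4NqL.$$

All these numbers are polynomial in $k$, and $\delta=2^{-P}$. The 0-1 variables are $t$, $x_{ia}$ and $y_{ia\alpha}$, where $1\le i\le N$, $1\le a\le m$ and $\alpha\in\Sigma_i$. The problem is

$$\begin{aligned}
\min\ t\quad\text{s.t.}\quad&t+\sum_ax_{ia}=1&&\text{for all }i,\\
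&\sum_\alpha y_{ia\alpha}=1&&\text{for all }i,a,\\
&x_{ia}+y_{ia\alpha}+x_{jb}+y_{jb\beta}\le3&&\text{for all }a,b\text{ and all forbidden }(i,\alpha),(j,\beta).
\end{aligned} \tag{9}$$

It has feasible points with $t=1$ and $x=0$. If $t=0$, then $y$ encodes *tables* $Y_i\in\Sigma_i^m$, and $x$ encodes *pointers* $x_i\in\{1,\dots,m\}$. The inequalities say that the *decoded assignment* $(Y_i(x_i))_i$ contains no forbidden pair.

*Proof of Theorem 1(i).* Call a polynomial *cheap* if it is a nonnegative combination of terms (4) with $\nu=6$ and total weight $k^{O(1)}$. Write $f\approx f'$ if both $f-f'$ and $f'-f$ are cheap.

Monomials of degree at most 6 are cheap. The residual of an equation of (9), times a monomial of degree at most 5, is $\approx0$. Furthermore, a monomial $\mu$ of degree at most 6 is $\approx0$ in two cases:

- It contains all four variables of an inequality of (9). Omit one of these four from $\mu$ and multiply the inequality by the rest. The result is $-\mu\ge0$.
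- It contains two variables of the same equation. Omit one of these two and multiply the equation by the rest. The result is a sum of monomials that includes $\mu$ and is $\approx0$.

Put $e=1-t$ and $z_{i\alpha}=\sum_ax_{ia}y_{ia\alpha}$. It follows that a product of at most three $z$'s is $\approx0$ if it contains a forbidden pair or two different symbols of one variable. Moreover, if $f$ is a product of one or two $z$'s, then

$$\sum_\alpha z_{i\alpha}\approx e,\qquad f\approx ef\approx\sum_\alpha z_{i\alpha}f.$$

In particular $z_{i\alpha}^2\approx z_{i\alpha}$.

Identify each literal with the polynomial $z$ of the corresponding bit value. For an item $i\in B_l$, these rules give

$$\lambda_i\lambda_i'\approx\sum_{j\in J_l}\lambda_i\lambda'_iz_{ij}\approx\sum_{j\in J_l}z_{ij}.$$

For a slot $j\in J_l$, they give $e-\sum_iz_{ij}\approx(e-\sum_iz_{ij})^2$. Summing over $j$ shows that $r_le-\sum_{i\in B_l}\lambda_i\lambda'_i$ is cheap.

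Now put $V_l=\sum_a\xi_{la}-Ke/2$. By (6), the polynomials

$$2V_0-e,\qquad V_l-V_{l-1}^2,\qquad -V_\ell$$

are cheap. Furthermore,

$$V_l-v_le\approx(V_l-V_{l-1}^2)+(V_{l-1}-v_{l-1}e)^2+2v_{l-1}(V_{l-1}-v_{l-1}e).$$

Since $2v_{l-1}\le1$, the weights grow at most additively with $l$. Hence $V_\ell-\delta e$ is cheap, and so is $-\delta e=\delta(t-1)$.

Division by $\delta$ gives a certificate for $t\ge1$ of weight $2^Pk^{O(1)}$. It has polynomially many terms. Its numbers have $O(P+\log k)$ bits, because the $v_l$ are powers of two whose product exceeds $2^{-2P}$. ∎

## 6 Branching and Cutting

Fix a tree for (9) with at most $2^k$ leaves. We consider only the 0-1 points with $t=0$ that satisfy the equations, and write them as $(x,Y)$. On these points every affine function has the form

$$h(x,Y)=h_0(x)+\sum_{i=1}^Nh_i(Y_i).$$

None of these points is feasible, and the tree can test the inequalities of (9) one by one. So we cannot expect a useful leaf to contain any of them. We look instead for a leaf whose inequalities are violated only where the decoded assignment is locally inconsistent.

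**Lemma 6.1** *For large $k$ there exist a leaf, a consistent assignment $\rho$ on a set $F$ of at most $w$ variables, a nonempty set $\mathcal X$ of pointer vectors, and nonempty sets $A_i\subseteq\Sigma_i^m$ such that:*

*(A) For $i\in F$, all $x\in\mathcal X$ have the same pointer $x_i$, and $Y_i(x_i)=\rho_i$ for all $Y_i\in A_i$.*

*(B) For $i\notin F$ and $x\in\mathcal X$, each symbol of $\Sigma_i$ occurs at position $x_i$ in at least a fraction $1/(4q)$ of the tables in $A_i$.*

*(C) For each inequality $g\ge0$ of the leaf and each $x\in\mathcal X$, there is a set $I$ of at most $w$ variables such that $g(x,Y)\ge0$ for all $Y\in\prod_iA_i$ whose decoded assignment is consistent on $F\cup I$.*

*Proof.* We walk down from the root and maintain (A)–(C) at the current node. Initially $F=\emptyset$, and $\mathcal X$ and the $A_i$ are unrestricted. Then (C) holds with $|I|\le2$. Once (C) holds for an inequality, it persists when the sets shrink and $F$ grows.

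At each node call a child with the larger number of leaves *heavy*, breaking ties arbitrarily, and call the other *light*. The walk has at most $2^k$ heavy steps and at most $k$ light steps.

*Sizes.* Put

$$\eta=\frac1{16qm2^k},\qquad\Phi=\frac{|\mathcal X|\,(m/2)^{|F|}}{m^N}.$$

Initially $\Phi=1$. We shall check the following two assertions.

- A heavy step multiplies $\Phi$ and each $|A_i|$ by at least $1-2m\eta$.
- A light step multiplies them by at least $\eta/(4q)$, and establishes (B) with the better constant $1/(2q)$.

The better constant also holds initially. A run of heavy steps deletes at most a fraction $2m\eta2^k=1/(8q)$ of $A_i$, so (B) holds throughout. Moreover, $\Phi$ and the densities of the $A_i$ never fall below $\frac12(\eta/4q)^k$. Since $\log_2(4q/\eta)=k+O(\log k)$ and $w=k^3$, at every stage

$$\eta\Phi\ge2^{-w},\qquad\eta|A_i|\ge2^{-w}|\Sigma_i|^m. \tag{10}$$

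By (A) we have $\Phi\le2^{-|F|}$, and hence $|F|\le w$.

*Preparing a step.* Let $h\ge0$ be the inequality of the heavy child. For a nonempty $B\subseteq A_i$, let $\theta(B)$ be the $\lceil\eta|B|\rceil$-th smallest value of $h_i$ on $B$, counted with multiplicity. Put

$$B^-=\{Y_i\in B:h_i(Y_i)\le\theta(B)\}.$$

Then $|B^-|\ge\eta|B|$, while fewer than $\eta|B|$ tables of $B$ have $h_i<\theta(B)$. Let $A_i(a,\alpha)$ be the set of tables in $A_i$ with symbol $\alpha$ at position $a$.

For $i\notin F$, call a position *exceptional* if some symbol has frequency less than $1/(2q)$ there in $A_i^-$. By Pinsker's inequality, the entropy at such a position falls short of its maximum by at least $1/(2q^2)$ nats. By subadditivity and (10), these deficits add up to at most $w$. So each $i$ has at most $L=2q^2w$ exceptional positions.

Let $I(x)$ be the set of $i\notin F$ for which $x_i$ is exceptional. The number of $x\in\mathcal X$ with $|I(x)|>w$ is at most

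$$m^{N-|F|}(NL/m)^w\le m^{N-|F|}2^{-w}\le\eta|\mathcal X|, \tag{11}$$

where the last inequality follows from (10).

Call $x\in\mathcal X$ *critical* if there is an assignment $\zeta$ on $I=I(x)$ such that $\rho\cup\zeta$ is consistent and

$$h_0(x)+\sum_{i\notin I}\theta(A_i)+\sum_{i\in I}\theta(A_i(x_i,\zeta_i))<0. \tag{12}$$

The sets in the last sum are nonempty by (B).

*Light step.* Suppose that at least $\eta|\mathcal X|$ vectors are critical. Choose one $\zeta$ for each, and classify them by the triple $(I,x|_I,\zeta)$. There are at most $(NLq)^j=(m/4)^j$ classes with $|I|=j$. Since $\sum_{j\ge0}2^{-j}=2$, some class has at least

$$\frac\eta2\,|\mathcal X|\,(m/2)^{-|I|}$$

members. Replace $\mathcal X$ by this class, $F$ by $F\cup I$, and $\rho$ by $\rho\cup\zeta$. Replace $A_i$ by $A_i(x_i,\zeta_i)^-$ for $i\in I$, and by $A_i^-$ otherwise.

This multiplies $\Phi$ by at least $\eta/2$ and each $|A_i|$ by at least $\eta/(4q)$. Property (A) is clear. Outside the new $F$ no pointer is exceptional, which gives (B) with constant $1/(2q)$. By (12), $h<0$ at all remaining points. Hence the inequality of the light child holds at all of them, and we move to that child.

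*Heavy step.* Otherwise delete from $\mathcal X$ the critical vectors and those counted in (11). This removes a fraction of at most $2\eta$. From each $A_i$ delete the tables with $h_i<\theta(A_i)$. From each nonempty $A_i(a,\alpha)$ delete those with $h_i<\theta(A_i(a,\alpha))$. All thresholds refer to the sets before deletion. For fixed $a$ the sets $A_i(a,\alpha)$ partition $A_i$, so $A_i$ loses a fraction of at most $(m+1)\eta$.

Let $(x,Y)$ be a remaining point whose decoded assignment is consistent on $F\cup I(x)$, and put $\zeta_i=Y_i(x_i)$ for $i\in I(x)$. Then $h(x,Y)$ is at least the left side of (12). That side is nonnegative, because $x$ was not critical. Thus (C) holds for $h$ with $I=I(x)$, and we move to the heavy child. ∎

*Proof of Theorem 1(ii).* Take the leaf of Lemma 6.1 and fix $x\in\mathcal X$. For $i\notin F$ and $\alpha\in\Sigma_i$, choose by (B) a table $Y_i^\alpha\in A_i$ with $Y_i^\alpha(x_i)=\alpha$. For $i\in F$, let all $Y_i^\alpha$ be one fixed table in $A_i$. Define

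$$\psi:\prod_i\Sigma_i\to\{0,1\}^n,\qquad\psi(\alpha_1,\dots,\alpha_N)=(x,Y_1^{\alpha_1},\dots,Y_N^{\alpha_N}).$$

Each coordinate of $\psi$ depends on at most one variable. For $\deg f\le k$ put

$$E(f)=\Lambda\big(1_\rho\cdot(f\circ\psi)\big)\big/\Lambda(1_\rho).$$

Then $E(1)=1$ and $E(t)=0$. We show that $E$ almost satisfies (4).

Let $g\ge0$ be an inequality of the leaf, and take $I$ from (C), disjoint from $F$. The function $g\circ\psi$ is a sum of functions of one variable. Subtracting from each summand outside $I$ its minimum, we can write

$$g\circ\psi=\sum_{\tau\text{ on }I}c_\tau1_\tau+\sum_{i\notin I}\sum_{\alpha}c_{i\alpha}1_{(i,\alpha)},\qquad 0\le c_{i\alpha}\le2,$$

where $c_\tau$ is the minimum of $g\circ\psi$ over the extensions of $\tau$. Thus $|c_\tau|\le1$. By (C), $c_\tau\ge0$ whenever $\rho\cup\tau$ is consistent.

Multiplying these expansions for a product $G$ of at most $k$ inequalities gives

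$$1_\rho\cdot(G\circ\psi)=\sum_\sigma c_\sigma1_\sigma,\qquad|\sigma|\le(k+1)w,\qquad\sum_\sigma|c_\sigma|\le(q^w+2Nq)^k,$$

with $c_\sigma\ge0$ for every consistent $\sigma$.

Let $f^2G$ be a term of (4) with $\nu=k$. The function $1_\sigma\cdot(f\circ\psi)$ is a combination of indicators of size at most $(k+1)w+k\le d$. The absolute values of its coefficients add up to at most $q^k\|f\|$. Inconsistent $\sigma$ contribute zero to $E(f^2G)$ by Lemma 4.1(i). Applying Lemma 4.1(ii) to the others, and (i) to the denominator, we get

$$E(f^2G)\ge-2\delta\,(16q)^w(q^w+2Nq)^kq^{2k}\,\|f\|^2\ge-2^{k^5-P}\|f\|^2.$$

The last step holds for large $k$, since the factor multiplying $\delta\|f\|^2$ is $2^{O(k^4\log k)}$.

Finally, apply $E$ to a certificate of weight $W$ for $t\ge\beta>0$. This yields $-\beta\ge-2^{k^5-P}W$, that is, $\log_2(W/\beta)\ge P-k^5$. ∎

## 7 Graph Partitioning Problems

The application in [13] is the Equicut Problem with the ill-posed relaxation of Gruber and Rendl [11],

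$$\min\ \tfrac14\langle\mathcal L,X\rangle\quad\text{s.t.}\quad\operatorname{diag}(X)=\mathbf 1,\quad\mathbf 1^TX\mathbf 1=0,\quad X\succeq0, \tag{13}$$

where $\mathcal L$ is the Laplace matrix of a weighted graph. Related relaxations are known to encode general semidefinite feasibility [2]. We consider the customary branching rule, which puts two vertices on the same side or on opposite sides and so fixes $X_{ab}=\pm1$. For this rule no tables are needed.

**Theorem 2** *For large $k$ there is a graph with $k^{O(1)}$ vertices and signed integer weights of absolute value $k^{O(1)}$ such that:*

*(i) The Equicut optimum is 0, and the value of (13) exceeds $-1$.*

*(ii) Every tree with at most $2^k$ leaves that branches on pairs of vertices has a leaf with the following property. There is a symmetric matrix $X$ that satisfies the equations of (13) and all branching equations, has objective value $-1$, and satisfies $\lambda_{\min}(X)\ge-2^{-2^k}$.*

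So the exact bound, rounded up, closes the root. At the leaf in (ii), let $D$ be a dual defect matrix and $\underline d\le\min(0,\lambda_{\min}(D))$. Taking the inner product with $X$ shows that the rigorous bound $\underline f=b^T\tilde y+n\underline d$, where $n$ is the number of vertices, satisfies

$$\underline f+1\le2^{-2^k}\operatorname{trace}(D-\underline dI).$$

Hence it can exceed $-1$ only by a doubly exponentially small relative margin.

*Proof.* Take the placement problem with $\ell=k+1$ and $d=5k$. Introduce 0-1 variables $z_0$ and $z_{i\alpha}$. Add a separate slack variable $s$ for each pair $(i,\alpha),(j,\beta)$ that is forbidden or consists of two different symbols of one variable. Put

$$Q=(1-z_0)^2+\sum_i\Big(z_0-\sum_\alpha z_{i\alpha}\Big)^2+\sum_{\text{pairs}}(z_0-z_{i\alpha}-z_{j\beta}-s)^2.$$

The polynomial $Q-1$ has no constant term, and its mixed coefficients are even. It is therefore an integer combination of terms $u$ and $u+u'-2uu'$. These are the cut indicators of the edges on the variables and one reference vertex, where $u=1$ means that $u$ lies opposite the reference vertex. Give every vertex an isolated twin, so that each cut extends to an equicut. The zero assignment has value 0.

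(i) It suffices to prove the assertion about (13). Its value is attained and is at least $-1$. Suppose it equals $-1$, and take Gram vectors of an optimal matrix. Let $e$ be the vector of the reference vertex. Represent each variable $u$ by half the difference of $e$ and the vector of its vertex. Then $|u|^2=\langle u,e\rangle$, and all the affine forms in $Q$ vanish as vectors, with $e$ in place of 1.

So $z_0=e=\sum_\alpha z_{i\alpha}$. Taking norms in $z_{i\alpha}+z_{j\beta}=e-s$ shows that all listed pairs are orthogonal.

For an item $i$, let $u$ be the sum of the $z_{i\alpha}$ that assert $\lambda_i=1$. Then $u\perp e-\lambda_i$ and $e-u\perp\lambda_i$, which forces $u=\lambda_i$. The same holds for $\lambda'_i$, and hence $\langle\lambda_i,\lambda_i'\rangle=\sum_{j\in J_l}|z_{ij}|^2$. For each slot $j$, orthogonality gives $\sum_i|z_{ij}|^2\le1$. By (6), the vectors $V_l=\sum_a\xi_{la}-Ke/2$ satisfy

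$$\langle V_0,e\rangle\ge\tfrac12,\qquad\langle V_l,e\rangle\ge|V_{l-1}|^2\ge\langle V_{l-1},e\rangle^2,\qquad\langle V_\ell,e\rangle\le0.$$

This is a contradiction.

(ii) Set $z_0=1$, let $z_{i\alpha}$ be the indicator of $(i,\alpha)$, and set $s=(1-z_{i\alpha})(1-z_{j\beta})$. Place twins on opposite sides. The sign $\chi_a$ of each vertex is then a function of at most two placement variables, and each branching condition depends on at most four.

Walk down the tree, starting with the empty assignment $\rho$. If $\rho$ has a consistent extension to those variables that satisfies the condition of the light child, extend $\rho$ and move there. Otherwise move to the heavy child, whose condition holds on every consistent extension. At the leaf, $|\rho|\le4k$.

Put $X_{ab}=\Lambda(1_\rho\chi_a\chi_b)/\Lambda(1_\rho)$. By Lemma 4.1(i), all equations hold and each square in $Q$ has value zero. By Lemma 4.1(ii),

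$$\lambda_{\min}(X)\ge-2\delta\,(16q)^{4k}q^4n\ge-2^{-2^k}$$

for large $k$. ∎

## 8 Conclusion

Rigorous postprocessing keeps branch-bound-and-cut correct at any precision, but it cannot keep the tree small. For the problems (9), a relatively small loss of digits turns a single node into more than $2^k$ leaves, whichever hyperplanes are used.

The instances are artificial, and the polynomial $k^{O(1)}$ has high degree, so we make no claim about typical inputs. The lower bound also does not cover disjunctions on nonlinear polynomials. In (9) the quantity $V_0$ is a quadratic polynomial, and rounding it removes the approximate solution (2). This suggests that verified solvers should use integrality in the lifted variables as well as in the original ones.

## References

[1] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, and R. Robere. Stabbing planes. In *Proc. ITCS*, 2018.

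[2] A. Bhardwaj, C. Chen, and V. Narayanan. Optimal cuts and optimal faces of exact Max-Cut semidefinite relaxations. arXiv:2609.36827, 2026.

[3] A. Bortolotti, M. Mastrolilli, and L.F. Vargas. On the degree automatability of sum-of-squares proofs. arXiv:2504.17756, 2025.

[4] D. Dadush and S. Tiwari. On the complexity of branching proofs. In *Proc. CCC*, 2020.

[5] N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, and A. Wigderson. On the power and limitations of branch and cut. In *Proc. CCC*, 2021.

[6] A. Garg, M. Göös, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. In *Proc. STOC*, 2018.

[7] M. Gläser and M.E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. In *Proc. SODA*, 2024.

[8] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao. Separations in proof complexity and TFNP. arXiv:2205.02168, 2022.

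[9] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *Proc. FOCS*, 2017.

[10] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 10(2):139–154, 2001.

[11] G. Gruber and F. Rendl. Computational experience with ill-posed problems in semidefinite programming. *Computational Optimization and Applications*, 21(2):201–212, 2002.

[12] T. Hakoniemi. Monomial-size vs. bit-complexity in Sums-of-Squares and Polynomial Calculus. arXiv:2105.07525, 2021.

[13] C. Jansson. Termination and verification for ill-posed semidefinite programming problems. Preprint, 2005.

[14] J.B. Lasserre. An explicit equivalent positive semidefinite program for nonlinear 0-1 programs. *SIAM J. Optimization*, 12(3):756–769, 2002.

[15] A. Neumaier and O. Shcherbina. Safe bounds in linear and mixed-integer programming. *Mathematical Programming*, 99:283–296, 2004.

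[16] R. O'Donnell. SOS is not obviously automatizable, even approximately. In *Proc. ITCS*, 2017.

[17] A. Potechin. Sum of squares lower bounds from symmetry and a good story. In *Proc. ITCS*, 2019.

[18] P. Raghavendra and B. Weitz. On the bit complexity of sum-of-squares proofs. In *Proc. ICALP*, 2017.

[19] R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 19(3):403–435, 1999.
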